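\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\cS}{\mathcal S}
\newcommand{\M}{\mathcal M}
\newcommand{\cE}{\mathcal E}
\newcommand{\one}{\mathbf 1}

\begin{document}
\title{Reaction speeds select the solution of reflected BSDEs\\ with mutual obstacles and It\^o costs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Reflected backward SDEs in which profit and cost yields are obstacles to each other can have many solutions. The same is true of zero-sum switching games with free loops. We show that this indeterminacy is resolved by the relative speeds at which the two sides react. We allow finitely many modes, non-Markovian data, costs of It\^o type, and Lipschitz generators whose $i$th component depends on $z$ only through $z^i$. The costs satisfy a compatibility condition which permits free loops. For any penalty rates bounded above and away from zero, the scheme penalizing all constraints simultaneously converges. Its limit is the unique solution obeying an explicit rule for sharing the reflection. If the constraint sets have non-empty interior, these limits are dense in the set of all solutions. For constant costs and non-empty interior, the compatibility condition is necessary for the system to be solvable for all data. Convergence can fail for costs which are H\"older continuous of every order less than one.
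\end{abstract}

\noindent\textbf{AMS Classification subjects}: 60H10; 60G40; 91A15; 93E20.

\section{Introduction}

The decision to leave an investment project depends on both sides of its balance sheet. Djehiche, Hamad\`ene and Morlais \cite{DHM} modelled it by an expected profit $Y^1$, to be maximized, and an expected cost $Y^2$, to be minimized, each being the obstacle of the other. With exit costs $a$ and $b$, their system is
\begin{equation}\label{two}
\left\{\begin{array}{l}
-dY^1=\psi_1\,dt+dK^1-Z^1dB,\qquad Y^1\ge Y^2-a,\qquad Y^1_T=\xi^1,\\
-dY^2=\psi_2\,dt-dK^2-Z^2dB,\qquad Y^2\le Y^1+b,\qquad Y^2_T=\xi^2,
\end{array}\right.
\end{equation}
where each $K^i$ increases only when its constraint is saturated. They constructed a minimal and a maximal solution, and showed by two examples that these can differ. The reason is that, where $a=b$, the system does not say how the effort $dK^1+dK^2$ is divided between the two sides. Which solution then describes the investment, and what do the others represent?

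System (\ref{two}) is the smallest zero-sum switching game with a possible \emph{free loop}, that is, a closed sequence of moves whose payments cancel. Non-uniqueness reappears in the full balance sheet model of Djehiche and Hamdi \cite{DH}. For games in which each player has their own modes, Hu and Tang \cite{HT} proved existence with constant costs and bounded generators, and left uniqueness open. The uniqueness theorems of \cite{IK,DHM2,DHMZ,HM} concern PDEs or Markovian data, and they exclude free loops by assumption.

In this work we keep the free loops and add the information which the system lacks: how quickly each side can act. Let $I=\{1,\dots,m\}$ be the set of modes, and $E=E^+\sqcup E^-$ a finite non-empty set of arcs. An arc $e$ has a tail $p(e)\in I$, a head $q(e)\ne p(e)$ and a cost $c_e(t)$. Parallel arcs are allowed. Writing $\one_i$ for the $i$th basis vector of $\R^m$, put
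\[
\nabla_ey=y^{q(e)}-y^{p(e)},\qquad v_e(t,y)=\nabla_ey-c_e(t),\qquad
r_e=\begin{cases}\ \ \one_{p(e)},&e\in E^+,\\-\one_{q(e)},&e\in E^-.\end{cases}
\]
We study the system
\[
(\cS)\quad\left\{\begin{array}{l}
\displaystyle Y_t=\xi+\int_t^T\psi(s,Y_s,Z_s)\,ds+\sum_{e\in E}(K^e_T-K^e_t)\,r_e-\int_t^TZ_s\,dB_s,\\
\displaystyle v_e(t,Y_t)\le0\quad\text{and}\quad\int_0^Tv_e(s,Y_s)\,dK^e_s=0,\qquad e\in E.
\end{array}\right.
\]
An arc of $E^+$ is a lower obstacle for its tail. It lets the maximizer move from $p(e)$ to $q(e)$ by paying $c_e$. An arc of $E^-$ is an upper obstacle for its head. It lets the minimizer move from $q(e)$ to $p(e)$ by paying $c_e$. System (\ref{two}) has two arcs from $1$ to $2$, one of each sign.

Suppose now that opportunities to make the move $e$ arrive at rate $n\lambda_e(t)$. The Bellman--Isaacs equation of this game is the penalized BSDE
\[
(\cS_n)\quad Y^n_t=\xi+\int_t^T\big[\psi(s,Y^n_s,Z^n_s)+nA(s,Y^n_s)\big]ds-\int_t^TZ^n_s\,dB_s,
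\]
where
\[
A(t,y)=\sum_{e\in E}\lambda_e(t)\,v_e(t,y)^+\,r_e
\]
(see \cite{Li} for this reading of penalization). Our main result holds for It\^o costs, Lipschitz generators which are diagonal in $z$, and under a compatibility condition (B4) met by the models of \cite{DHM,DH,HT,DHM2,DHMZ,HM}. It states that $(\cS_n)$ converges, and that the limit is the only solution of $(\cS)$ for which
\begin{equation}\label{rule}
dK^e_t=\lambda_e(t)\,(\nabla_ew_t)^+\,1_{[v_e(t,Y_t)=0]}\,dt,\qquad e\in E,
\end{equation}
for some progressively measurable $\R^m$-valued process $w$. If the constraint sets have non-empty interior, we prove conversely that every solution of $(\cS)$ is a limit of such solutions. In this sense the choice of speeds accounts for all of the non-uniqueness. As a by-product, we obtain existence and uniqueness without Markov structure when, in addition, free loops occur only on a null set of times. For It\^o costs this settles the non-Markovian case left open in \cite{HM}.

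The approximations in \cite{DHM,DH,HT,DHMZ,HM} are monotone, whereas $(\cS_n)$ is not monotone in $n$. Weak compactness does not suffice either, since the set of reflection vectors allowed by (\ref{rule}) need not be convex. We work instead with the pathwise lower limit of $Y^n$, and identify the absolutely continuous part of its drift through a finite ergodic game. This adapts to non-Markovian BSDEs the half-relaxed limits of Barles and Perthame \cite{BP} and the perturbed test functions of Evans \cite{Ev}. Mitake and Tran \cite{MT} used those two tools for Hamilton--Jacobi systems with fast linear coupling. Our correctors are invariant half-lines in the sense of Kohlberg \cite{Ko}. Selection results of a related kind are known for the vanishing discount limit of convex monotone systems \cite{IJ}, and in bargaining, where Ambrus and Lu \cite{AL} recover the core of a convex game by varying the rates at which offers are made.

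Section 2 contains the assumptions, two preliminary lemmas and the statements. In Section 3 we prove convergence, describe the set of solutions, and give two counter-examples which delimit the assumptions. Section 4 treats the associated variational inequalities for a uniformly elliptic diffusion.

\section{Preliminaries and the main results}

Fix $T>0$ and a $d$-dimensional Brownian motion $B$, with completed natural filtration $(\F_t)$. On $\R^m$ and $\R^E$, $|\cdot|$ is the maximum norm. Inequalities, positive parts and lower limits of vectors are taken componentwise. We use the following spaces, in any finite dimension:
\begin{itemize}
\item $\cS^2$: continuous adapted processes with $\|Y\|_{\cS^2}^2=\E\sup_t|Y_t|^2<\infty$; the same norm is used for c\`adl\`ag processes;
\item $\mathcal A^2$: real non-decreasing elements of $\cS^2$ starting from $0$;
\item $\M^2$: progressively measurable processes with $\|Z\|_{\M^2}^2=\E\int_0^T|Z_t|^2dt<\infty$.
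\end{itemize}
If $Y\in\cS^2$ and $dY=-f\,dt+Z\,dB$ with $f,Z\in\M^2$, then It\^o's formula and the Burkholder--Davis--Gundy inequality give
\begin{equation}\label{energy}
\|Y\|^2_{\cS^2}+\|Z\|^2_{\M^2}\le C\big(\E|Y_T|^2+\|Y\|_{\M^2}\|f\|_{\M^2}\big).
\end{equation}
For $\eta\ge0$ we write $\cE_t[\eta]=\E[\eta^{3/2}\,|\,\F_t]^{2/3}$. By Doob's inequality,
\begin{equation}\label{doob}
\big\|\sup\nolimits_t\cE_t[\eta]\big\|_{L^2}\le C\|\eta\|_{L^2}.
\end{equation}
We refer to \cite{DM} for the general theory of processes.

\begin{lemma}\label{max}
If $N\ge0$ is a c\`adl\`ag semimartingale, then $\int1_{[N_{s-}=0]}dN_s$ is non-decreasing. If $M=\max_\alpha X^\alpha$ is the maximum of finitely many c\`adl\`ag semimartingales, and $\alpha_s$ is a predictable index with $X^{\alpha_s}_{s-}=M_{s-}$, then $M-\sum_\alpha\int1_{[\alpha_s=\alpha]}dX^\alpha_s$ is non-decreasing.
\end{lemma}

\begin{proof}
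By the Meyer--Tanaka formula, $N^+-\int1_{[N_{s-}>0]}dN_s$ is non-decreasing, and $N^+=N$. For the second assertion, take $N=M-X^\alpha$, integrate $1_{[\alpha_s=\alpha]}$ and sum over $\alpha$.
\end{proof}

A \emph{path} is a sequence $\pi=(e_1,\dots,e_l)$ of arcs with $q(e_j)=p(e_{j+1})$. Its length is $|\pi|=l$ and its cost is $c_\pi=\sum_jc_{e_j}$. The empty path joins each mode to itself at no cost. A \emph{cycle} is a non-empty closed path. A path is \emph{ordered} if all its arcs in $E^+$ precede all its arcs in $E^-$. We set
\[
D_t=\{y:\ v_e(t,y)\le0\text{ for all }e\},\qquad F(t,y)=\{e:\ v_e(t,y)=0\}.
\]
Our assumptions are the following.
\begin{itemize}
\item[\textbf{(B1)}] Each $\psi_i=\psi_i(t,\omega,y,z^i)$ is progressively measurable and $L$-Lipschitz in $(y,z^i)\in\R^m\times\R^d$, and $\psi(\cdot,0,0)\in\M^2$.
\item[\textbf{(B2)}] $dc_e(t)=U^e_t\,dt+\tilde U^e_t\,dB_t$, with $U^e,\tilde U^e\in\M^2$.
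\item[\textbf{(B3)}] $\xi\in L^2(\F_T)$ and $\xi\in D_T$.
\item[\textbf{(B4)}] Almost surely, for all $t$: (i) no cycle has negative cost; (ii) for every path there is an ordered path with the same endpoints and no greater cost.
\end{itemize}
Some statements also use the next two conditions.
\begin{itemize}
\item[\textbf{(B5)}] Almost surely, for all $t$, every cycle has positive cost. Equivalently, $D_t$ has non-empty interior.
\item[\textbf{(M)}] $\psi_i$ is non-decreasing in $y^j$ for every $j\ne i$.
\end{itemize}

Cycles must be distinguished from loops, because the minimizer travels along arcs backwards. A \emph{loop} is a non-empty closed sequence of moves through distinct modes. It is \emph{free} at time $t$ if the two players pay the same total along it. For instance, (\ref{two}) has no cycle, and its only loop is free when $a=b$.

\begin{remark}
Condition (B4)(ii) holds in each of the following situations.
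\begin{enumerate}
\item No mode has both a lower and an upper obstacle, as in \cite{DHM,DH}. Then every path is ordered.
\item $I=I_1\times I_2$, and each player changes their own coordinate at a cost independent of the other coordinate, as in \cite{HT,DHM2,DHMZ}. Then consecutive arcs of opposite signs can be interchanged at the same cost.
\item Both players can only move from $i$ to $i+1$ modulo $m$, as in \cite{HM}, and (B4)(i) holds. Then an arc of $E^-$ followed by an arc of $E^+$ is a cycle, which can be deleted.
\end{enumerate}
\end{remark}

A \emph{speed} is a progressively measurable process $\lambda$ with values in $[1/\Lambda,\Lambda]^E$ for some constant $\Lambda\ge1$. For each speed and each integer $n\ge1$, $(\cS_n)$ has a unique solution in $\cS^2\times\M^2$, by \cite{PP}. The following estimate is uniform in $n$ and $\lambda$.

\begin{lemma}[Comparison]\label{comp}
Assume (B1). Let $t\le\tau\le T$, with $\tau$ a stopping time. Let $X$ be an adapted c\`adl\`ag process with square integrable supremum such that, on $[t,\tau]$,
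\begin{equation}\label{pert}
dX_s=-\big[\psi(s,X_s,\zeta_s)+nA(s,X_s)\big]ds-dR_s+\zeta_s\,dB_s,
\end{equation}
where $\zeta\in\M^2$ and $R$ is adapted, c\`adl\`ag and of finite variation. Let $(X',\zeta',R')$ be another such triple, and $V$ an adapted c\`adl\`ag non-decreasing process with $V_t=0$. There is a constant $C_0=C_0(L,T)$ such that:
\begin{itemize}
\item[(a)] if $|d(R-R')^i|\le dV$ for all $i$, then
\[|X_t-X'_t|\le C_0\,\cE_t\big[|X_\tau-X'_\tau|+V_\tau\big];\]
\item[(b)] if (M) holds and $d(R-R')^i\le dV$ for all $i$, then
\[|(X_t-X'_t)^+|\le C_0\,\cE_t\big[|(X_\tau-X'_\tau)^+|+V_\tau\big].\]
\end{itemize}
\end{lemma}

\begin{proof}
Suppose that $i$ maximizes $y^i-y'^i$. Then $v_e(s,y)\le v_e(s,y')$ for arcs with tail $i$, and the reverse inequality holds for arcs with head $i$. Hence $A_i(s,y)\le A_i(s,y')$.

Put $\Delta=X-X'$. Let $M$ be the maximum of the processes $\pm\Delta^i$ in case (a), and of $0$ and the $\Delta^i$ in case (b). By Lemma \ref{max} and the preceding observation,
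\[
dM_s\ge-L(M_s+|\Theta_s|)\,ds-dV_s+\Theta_s\,dB_s,
\]
where $\Theta$ is the martingale integrand of the selected process. In case (b) we have used (M), which gives $\psi_i(s,X_s,\zeta^i_s)\le\psi_i(s,X'_s+M_s(1,\dots,1),\zeta^i_s)$ when $\Delta^i_s=M_s$.

Remove the term $L|\Theta|$ by a Girsanov change of measure $Q$, whose kernel is bounded by $L$. Since $\sup M\in L^2(\PP)\subset L^1(Q)$, localization gives $M_t\le e^{LT}\E^Q[M_\tau+V_\tau\,|\,\F_t]$. H\"older's inequality with exponents $3$ and $3/2$ concludes the proof.
\end{proof}

\begin{definition}
A pair $(Y,Z)\in\cS^2\times\M^2$ is a \emph{solution} if $(\cS)$ holds for some $K^e\in\mathcal A^2$. It is a \emph{$\lambda$-solution} if the $K^e$ can be chosen of the form (\ref{rule}). A solution is \emph{minimal} (\emph{maximal}) if its component $Y$ lies below (above) that of every solution.
\end{definition}

The notion of $\lambda$-solution does not change when $\lambda$ is multiplied by a positive constant. Only relative speeds matter.

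\begin{thm}\label{main}
Assume (B1)--(B4). For every speed $\lambda$, the system $(\cS)$ has exactly one $\lambda$-solution $(Y^\lambda,Z^\lambda)$, and the solution of $(\cS_n)$ converges to it in $\cS^2\times\M^2$.
\end{thm}

\begin{thm}\label{all}
Assume (B1)--(B5).
\begin{itemize}
\item[(i)] The set of solutions of $(\cS)$ is the closure of $\{(Y^\lambda,Z^\lambda):\lambda\text{ a speed}\}$ in $\cS^2\times\M^2$. It is connected.
\item[(ii)] Suppose that (M) holds. Let $Y^{[\theta]}$ correspond to the constant speed equal to $\theta$ on $E^+$ and to $1$ on $E^-$. Then $Y^{[\theta]}$ is non-decreasing in $\theta$. It converges in $\cS^2$ to a minimal solution as $\theta\to0$, and to a maximal solution as $\theta\to\infty$.
\item[(iii)] If, $dt\otimes d\PP$-a.e., no loop is free, then $(\cS)$ has exactly one solution.
\end{itemize}
\end{thm}

Thus, for It\^o costs, the two solutions constructed in \cite{DHM} are those in which one side of the balance sheet reacts infinitely faster than the other. Neither (B4)(ii) nor (B2) can be dropped from Theorem \ref{main}.

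\begin{thm}\label{sharp}
\begin{itemize}
\item[(i)] If the costs are constant and satisfy (B5) but not (B4)(ii), then $(\cS)$ has no solution for some constant $\psi$ and some constant $\xi\in D_T$.
\item[(ii)] There are deterministic costs $a,b$ on $[0,1]$, H\"older continuous of every order less than one and vanishing at $T=1$, with the following property. For (\ref{two}) with $\psi=0$, $\xi=0$ and $\lambda\equiv1$, the sequence $Y^n_0$ has both $(1,0)$ and $(0,-1)$ as limit points.
\end{itemize}
\end{thm}

\begin{remark}[Two examples]
For (\ref{two}), the rule (\ref{rule}) divides the effort in the ratio $dK^1:dK^2=\lambda_1:\lambda_2$ on $[a=b]$. The second example of \cite{DHM} has $a=b=0$, $\psi=(y^1,2y^2)$ and $\xi=(1,1)$. For constant speeds we find
\[
Y^{\lambda,1}_t=Y^{\lambda,2}_t=\exp\Big(\Big(1+\frac{\lambda_1}{\lambda_1+\lambda_2}\Big)(T-t)\Big),
\]
which interpolates between the solutions $e^{T-t}$ and $e^{2(T-t)}$ given there.

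With more modes, the rule is not a reflection along fixed directions. Give each player two modes, with all costs equal to $1$ and the maximizer controlling the first coordinate. Number the modes $(1,1),(2,1),(2,2),(1,2)$ from $1$ to $4$. At $\xi=(0,1,0,1)$ the saturated arcs form the free loop $1\to2\to3\to4\to1$. If $\lambda_i$ is the constant speed of the move leaving $i$, the reflection vectors allowed by (\ref{rule}) are
\[
k=\big(\lambda_1(w^2-w^1)^+,\,-\lambda_2(w^2-w^3)^+,\,\lambda_3(w^4-w^3)^+,\,-\lambda_4(w^4-w^1)^+\big).
\]
This cone contains four half-axes, but its points with four non-zero coordinates satisfy $\sum k^i/\lambda_i=0$. So it is not convex. For $\psi=(0,1,0,1)$ one gets $Y^{\lambda,i}_t=\xi^i+\bar\psi\,(T-t)$, where $\bar\psi=\sum\lambda_i^{-1}\psi_i\big/\sum\lambda_i^{-1}$ is the mean payoff of a play which circles the loop forever.
\end{remark}

\section{Proof of Theorem \ref{main}}

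Fix a speed $\lambda$ with bound $\Lambda$. For $F\subset E$ and $\ell\in[1/\Lambda,\Lambda]^E$, put
\[
G^\ell_F(w)=\sum_{e\in F}\ell_e\,(\nabla_ew)^+\,r_e .
\]
We also write $\psi^n_t=\psi(t,Y^n_t,Z^n_t)$ and $k^n_t=nA(t,Y^n_t)$.

\medskip\noindent\underline{\emph{Step 1}}: A Lyapunov function for the penalty.\medskip

Enforcing one constraint may worsen another, so we measure violations along paths. For a path $\pi$ from $i$ to $j$, let $v_\pi(t,y)=y^j-y^i-c_\pi(t)$. This is the sum of the $v_e$ along $\pi$. Let $\Pi$ be the set of non-empty ordered paths of length at most $m-1$. Put $\delta=1/(4|E|\Lambda^2)$, $\gamma_l=(1-\delta^l)/(1-\delta)$ for $0\le l\le\infty$, and
\[
\Phi(t,y)=\max\Big(0,\ \max_{\pi\in\Pi}\frac{v_\pi(t,y)}{\gamma_{|\pi|}}\Big).
\]
Then $v_e^+\le\Phi$ for every $e$, and $\Phi(t,\cdot)=0$ on $D_t$.

\begin{lemma}\label{lyap}
Let $\kappa=\delta^m/(4\Lambda)$. If $\Phi(t,y)>0$ is attained at a path $\pi\in\Pi$ from $i$ to $j$, then
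\[
\frac{A_j(t,y)-A_i(t,y)}{\gamma_{|\pi|}}\le-\kappa\,\Phi(t,y).
\]
\end{lemma}

\begin{proof}
Deleting a cycle from an ordered path leaves it ordered. By (B4), any path can therefore be replaced, at no greater cost, by an element of $\Pi$ or by the empty path. Hence $v_{\pi'}\le\gamma_\infty\Phi$ for every path $\pi'$.

Let $l=|\pi|$. An arc $e$ with head $i$ or tail $j$ extends $\pi$, so
\[v_e\le(\gamma_\infty-\gamma_l)\Phi\le2\delta^l\Phi.\]
Only such arcs contribute positively to $A_j-A_i$. Their total contribution is at most $2|E|\Lambda\delta^l\Phi=\delta^{l-1}\Phi/(2\Lambda)$.

Deleting the first or the last arc $e$ of $\pi$ leaves an element of $\Pi$ or the empty path. So both of these arcs satisfy $v_e\ge(\gamma_l-\gamma_{l-1})\Phi=\delta^{l-1}\Phi$. Since $\pi$ is ordered, it begins in $E^+$ or ends in $E^-$. That arc contributes at most $-\delta^{l-1}\Phi/\Lambda$ to $A_j-A_i$. The result follows because $\gamma_l\le2$.
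\end{proof}

In particular $v_e^+\le2|A|/\kappa$. This bound holds with any $\ell\in[1/\Lambda,\Lambda]^E$ in place of $\lambda(t)$. Let $y\in D_t$ and $F=F(t,y)$, and apply it at $y+\varepsilon w$ with $\varepsilon>0$ small. We obtain
\begin{equation}\label{errb}
(\nabla_ew)^+\le\frac2\kappa\,|G^\ell_F(w)|\qquad(e\in F,\ w\in\R^m).
\end{equation}

\medskip\noindent\underline{\emph{Step 2}}: Uniform estimates.\medskip

Put $\Phi^n_t=\Phi(t,Y^n_t)$ and $H^n=2|\psi^n|+m|U|$. Apply Lemma \ref{max}, selecting the zero process when $\Phi^n=0$. With Lemma \ref{lyap} it gives
\[d\Phi^n\ge(\kappa n\Phi^n-H^n)\,dt+dN\]
for a square integrable martingale $N$. Since $\Phi^n_T=0$,
\begin{equation}\label{kbound}
|k^n_t|\le n|E|\Lambda\,\Phi^n_t\le C\,\E\Big[\int_t^T\kappa n\,e^{-\kappa n(s-t)}H^n_s\,ds\,\Big|\,\F_t\Big].
\end{equation}
The inequalities of Jensen and Young then yield $\|k^n\|_{\M^2}\le C\|H^n\|_{\M^2}$.

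Next, let $X^{0,i}_t$ be the least cost of a path ending at $i$, the empty path included. By (B4)(i) this is a minimum over paths of length at most $m-1$. Moreover $X^0_t\in D_t$, so $A(t,X^0_t)=0$. By Lemma \ref{max}, $X^{0,i}$ is an It\^o process with coefficients in $\M^2$ minus a non-decreasing process. The latter is square integrable because $X^0\in\cS^2$. Thus $X^0$ satisfies (\ref{pert}) with an $R$ which is independent of $n$ and has square integrable variation. Lemma \ref{comp}(a) and (\ref{doob}) give
\begin{equation}\label{dom}
\sup_n\sup_t|Y^n_t|\in L^2 .
\end{equation}
Now (\ref{energy}) gives $\|Z^n\|^2_{\M^2}\le C(1+\|Z^n\|_{\M^2})$. Therefore
\begin{equation}\label{bounds}
\sup_n\big(\|Z^n\|_{\M^2}+\|\psi^n\|_{\M^2}+\|k^n\|_{\M^2}\big)<\infty .
\end{equation}

\medskip\noindent\underline{\emph{Step 3}}: The ergodic problem on the saturated arcs.\medskip

The next lemma is a version of Kohlberg's theorem \cite{Ko}. One may think of $\chi$ as the mean payoff of the game played on $F$ with running reward $-k$.

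\begin{lemma}\label{cell}
Let $F=F(t,y)$ with $y\in D_t$. For all $\ell\in[1/\Lambda,\Lambda]^E$ and $k\in\R^m$ there are $w,\chi\in\R^m$ such that
\begin{equation}\label{half}
G^\ell_F(w)=k+\chi,\qquad\nabla_e\chi\le0\quad\text{and}\quad(\nabla_ew)^+\,\nabla_e\chi=0\quad(e\in F).
\end{equation}
They can be chosen as Borel functions of $(F,\ell,k)$.
\end{lemma}

\begin{proof}
Write $G=G^\ell_F$ and $N=|E|\Lambda$. The map $u\mapsto u+G(u)/N$ preserves order and commutes with the addition of constants. It is therefore non-expansive, and it fixes $0$. For $\alpha>0$, the contraction $u\mapsto(Nu+G(u)-k)/(N+\alpha)$ has a fixed point $u_\alpha$, and
\[
G(u_\alpha)=k+\alpha u_\alpha,\qquad\alpha|u_\alpha|\le|k|.
\]
By (\ref{errb}), $(\nabla_eu_\alpha)^+\le4|k|/\kappa$ for $e\in F$. Along a sequence $\alpha\to0$ we thus have $\alpha u_\alpha\to\chi$ and $(\nabla_eu_\alpha)^+\to x_e$.

The range of $u\mapsto((\nabla_eu)^+)_{e\in F}$ is a finite union of polyhedral cones, hence closed. So there is $w$ with $x_e=(\nabla_ew)^+$ for all $e\in F$, and $G(w)=k+\chi$. Also $\nabla_e\chi=\lim\alpha\nabla_eu_\alpha$ is non-positive, and it vanishes if $x_e>0$. For fixed $F$, (\ref{half}) defines a closed set of $(\ell,k,w,\chi)$, which admits a Borel section.
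\end{proof}

\medskip\noindent\underline{\emph{Step 4}}: Perturbed test processes and uniqueness.

\begin{lemma}\label{test}
Let $X$ be adapted and c\`adl\`ag, with $\sup_t|X_t|\in L^2$, $X_t\in D_t$ for all $t$, and $X_T=\xi$. Suppose that
\begin{equation}\label{decomp}
dX_t=-\big[\psi(t,X_t,\zeta_t)+k_t\big]dt-dS_t+\zeta_t\,dB_t,
\end{equation}
where $\zeta\in\M^2$, $\int_0^T|k_t|dt\in L^2$, and $S$ is non-decreasing. Let $w$ be progressively measurable, and put $g_t=G^{\lambda(t)}_{F(t,X_t)}(w_t)$. There is a constant $C_1=C_1(L,T)$ such that:
\begin{itemize}
\item[(a)] if $S=0$, then $\limsup_n\|Y^n-X\|_{\cS^2}\le C_1\big\|\int_0^T|g_t-k_t|\,dt\big\|_{L^2}$;
\item[(b)] if (M) holds, then $\limsup_n\|(Y^n-X)^+\|_{\cS^2}\le C_1\big\|\int_0^T|(g_t-k_t)^+|\,dt\big\|_{L^2}$.
\end{itemize}
\end{lemma}

\begin{proof}
Suppose first that $w$ is bounded, with uniformly Lipschitz paths. Then $X^n=X+w/n$ satisfies (\ref{pert}) with
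\[
dR_t=\big[k_t-nA(t,X^n_t)+O(1/n)\big]dt+dS_t,
\]
where the $O(1/n)$ term is uniform. Because $v_e(t,X_t)\le0$, the processes
\[
nA(t,X^n_t)=\sum_e\lambda_e(t)\big(nv_e(t,X_t)+\nabla_ew_t\big)^+r_e
\]
are uniformly bounded and converge pointwise to $g_t$. Both assertions follow from Lemma \ref{comp}, applied to $Y^n$ and $X^n$ with $\tau=T$, and from (\ref{doob}).

Such processes $w$ are dense in $\M^2$, and the right-hand sides are continuous in $w\in\M^2$. So the assertions hold for $w\in\M^2$. For general $w$, apply them to $w1_{[|w|\le j]}$. This increases the integrands by at most $|k|1_{[|w|>j]}$, and we let $j\to\infty$.
\end{proof}

A $\lambda$-solution satisfies the hypotheses of (a) with $g=k$. It is therefore the limit of $Y^n$ in $\cS^2$, and in particular it is unique.

\medskip\noindent\underline{\emph{Step 5}}: Existence for dominated generators.\medskip

In this step we assume that $\psi$ does not depend on $y$, and that $|\psi(t,z)|\le f_t$ for some $f\in\M^2$. Then (M) holds.

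\smallskip\noindent\emph{The lower limit.} The inner integral in (\ref{kbound}) is at most the Hardy--Littlewood maximal function of $2f+m|U|$ at $t$. By the maximal inequality,
\[\bar H:=f+\sup_n|k^n|\in\M^2.\]
Put $W=\liminf_nY^n$. Each $Y^{n,i}-\int_0^\cdot\bar H\,ds$ is a supermartingale. By (\ref{dom}) and Fatou's lemma, $W^i-\int_0^\cdot\bar H\,ds$ satisfies the supermartingale inequality between any two ordered stopping times.

For $t<T$, let $X_t$ be the right limit of $W$ along dyadic multiples of $T$, and put $X_T=\xi$. Then $X^i-\int_0^\cdot\bar H\,ds$ is a c\`adl\`ag supermartingale, and
\begin{equation}\label{XW}
\begin{array}{l}
X_\tau\le W_\tau\ \text{ a.s., for every stopping time }\tau\le T,\\
X_t=W_t\ \text{ a.s., for all but countably many }t.
\end{array}
\end{equation}
The first property follows by approximating $\tau$ from the right by dyadic stopping times. The second holds at every continuity point of the monotone functions $\E[W^i_t-\int_0^t\bar H\,ds]$.

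Since $v_e(t,Y^n_t)\le2\bar H_t/(\kappa n)$, we have $W_t\in D_t$ a.e. By right continuity, $X_t\in D_t$ for all $t$.

A supermartingale with square integrable supremum has a square integrable Doob--Meyer decomposition. Represent the martingale parts as Brownian integrals, and split the increasing parts into absolutely continuous and singular parts. This puts $X$ in the form (\ref{decomp}), with $S$ predictable, non-decreasing and pathwise singular with respect to $dt$. Set $F_t=F(t,X_t)$. By Lemma \ref{cell}, there is a progressively measurable solution $(w_t,\chi_t)$ of (\ref{half}) for the data $(F_t,\lambda(t),k_t)$.

\smallskip\noindent\emph{Claim: for any such solution, $\chi\le0$, $dt\otimes d\PP$-a.e.}

By (\ref{XW}), Lebesgue's differentiation theorem and Fubini's theorem, almost every $t<T$ has the following property. Almost surely, $X_t=W_t$ and, as $h\downarrow0$,
\begin{equation}\label{leb}
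|S_{t+h}-S_t|+\int_t^{t+h}\big(|k_s-k_t|+|\lambda(s)-\lambda(t)|+1_{[F_s\ne F_t]}\big)ds=o(h).
\end{equation}
Fix such a $t$, and suppose that $\PP(\chi^i_t>0)>0$ for some $i$. There are then $\eta>0$ and an event $\Gamma\in\F_t$ of positive probability on which
\[
\chi^i_t\ge\eta,\qquad|w_t|,\,|\chi_t|\le1/\eta,\qquad v_e(t,X_t)\le-2\eta\quad(e\notin F_t).
\]
We work on $\Gamma$. By right continuity,
\[
\rho=\inf\{s\ge t:\ v_e(s,X_s)>-\eta\text{ for some }e\notin F_t\}\wedge T
\]
is larger than $t$. For $t+h\le T$ and $2(h+1/n)\le\eta^2$, define
\[
X^n_s=X_s+(t+h-s)\chi_t+w_t/n,\qquad t\le s\le t+h.
\]
Before $\rho$, the arcs outside $F_t$ do not contribute to $A(s,X^n_s)$. For $e\in F_t$,
\[
nv_e(s,X^n_s)=nv_e(s,X_s)+n(t+h-s)\nabla_e\chi_t+\nabla_ew_t .
\]
By (\ref{half}), the positive part of this quantity lies in $[0,(\nabla_ew_t)^+]$, and it equals $(\nabla_ew_t)^+$ when $e\in F_s$. Consequently, before $\rho$,
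\[
|nA(s,X^n_s)-k_t-\chi_t|\le\omega_s:=\frac{2|E|}{\eta}\big(|\lambda(s)-\lambda(t)|+\Lambda1_{[F_s\ne F_t]}\big).
\]
Up to time $\rho\wedge(t+h)$, the process $X^n$ therefore satisfies (\ref{pert}) with $|dR^j|\le dV$ for all $j$, where
\[
V_s=\sum_j(S^j_s-S^j_t)+\int_t^s\big(|k_u-k_t|+\omega_u\big)du .
\]
The process $V$ is predictable and does not depend on $n$ or $h$. By (\ref{leb}), $V_{t+h}=o(h)$ a.s.

We have no such estimate in expectation, so we stop $V$. Fix $\varepsilon>0$. The time $\sigma=\inf\{s\ge t:V_s\ge\varepsilon h\}$, with $\inf\emptyset=\infty$, is predictable and larger than $t$. From an announcing sequence, choose a stopping time $\sigma'$ with $t\le\sigma'<\sigma$ and $\PP(\sigma'<t+h<\sigma)\le h$. Then $\tau=(t+h)\wedge\rho\wedge\sigma'$ does not depend on $n$, and
\[
V_\tau\le\varepsilon h,\qquad\lim_{h\to0}\PP(\Gamma\cap[\tau<t+h])=0.
\]
Lemma \ref{comp}(b) gives, on $\Gamma$,
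\[
X^{n,i}_t-Y^{n,i}_t\le C_0\,\cE_t\big[|(X^n_\tau-Y^n_\tau)^+|+\varepsilon h\big].
\]
Take the upper limit in $n$. On the left we get $X^i_t+h\chi^i_t-W^i_t\ge\eta h$. On the right we use the reverse Fatou lemma, which (\ref{dom}) permits, and $X_\tau\le W_\tau$. After division by $h$,
\[
\eta\le C_0\,\cE_t\big[\eta^{-1}1_{[\tau<t+h]}+\varepsilon\big]\quad\text{on }\Gamma.
\]
Raise this to the power $3/2$, integrate over $\Gamma$ and let $h\to0$. We obtain $\eta\le C_0\varepsilon$, which is false for small $\varepsilon$. The claim is proved.

\smallskip\noindent\emph{Conclusion of the step.} The claim says that $g=k+\chi\le k$. By Lemma \ref{test}(b), $\|(Y^n-X)^+\|_{\cS^2}\to0$. Since also $\liminf_nY^n_t\ge X_t$, (\ref{dom}) gives $Y^n_t\to X_t$ in $L^2$ for every $t$. By (\ref{bounds}) we may take weak limits in $(\cS_n)$ along a subsequence. This shows that $X$ is a continuous It\^o process with coefficients in $\M^2$. Hence $S=0$ and $k\in\M^2$.

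Now reverse all arcs, exchange $E^+$ and $E^-$, and replace $(\psi(t,z),\xi)$ by $(-\psi(t,-z),-\xi)$. Ordered paths remain ordered, so all our assumptions are preserved. The penalized solutions become $-Y^n$. By what has just been proved, their regularized lower limit is their $L^2$ limit $-X$. The pair $(-w,-\chi)$ solves the corresponding problem (\ref{half}), and the claim gives $-\chi\le0$.

Thus $\chi=0$ and $k_t=G^{\lambda(t)}_{F_t}(w_t)$. By (\ref{errb}), the processes $K^e$ defined by (\ref{rule}) belong to $\mathcal A^2$. So $(X,\zeta)$ is a $\lambda$-solution, and its drift is in $\M^2$.

\medskip\noindent\underline{\emph{Step 6}}: General generators.\medskip

Suppose first that $\psi$ does not depend on $y$. Let $Y^{n;j}$ be the penalized solution for the generator truncated componentwise to $[-j,j]$. Lemma \ref{comp}(a) and (\ref{bounds}) give
\[
\E|Y^n_t-Y^{n;j}_t|^{3/2}\le C\,\E\int_0^T|\psi^n_s|^{3/2}1_{[|\psi^n_s|>j]}\,ds\le Cj^{-1/2},
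\]
uniformly in $n$ and $t$. For fixed $j$, the sequence $Y^{n;j}$ converges by Step 5. So $Y^n$ is Cauchy in $L^{3/2}(dt\otimes d\PP)$, and by (\ref{dom}) it converges in $\M^2$.

Now let $\psi$ be general. For $u\in\M^2$, let $\mathcal T^n(u)$ be the penalized solution with generator $\psi(t,u_t,z)$. By Lemma \ref{comp}(a),
\[
\E|\mathcal T^n(u)_t-\mathcal T^n(u')_t|^2\le C\int_t^T\E|u_s-u'_s|^2ds,
\]
with $C$ independent of $n$. All the $\mathcal T^n$ are therefore $\frac12$-contractions for one exponentially weighted norm on $\M^2$. We have just seen that they converge pointwise. Hence their fixed points $Y^n$ converge in $\M^2$. By (\ref{energy}) and (\ref{bounds}), $(Y^n,Z^n)$ converges in $\cS^2\times\M^2$ to some $(Y,Z)$.

Finally, apply Step 5 to the frozen generator $\psi(t,Y_t,Z_t)$. Its penalized solutions $\hat Y^n$ converge to a $\lambda$-solution $(\hat Y,\hat Z)$ of the frozen system. By Lemma \ref{comp}(a), $\hat Y^n-Y^n\to0$ in $\cS^2$. Hence $\hat Y=Y$, and $\hat Z=Z$ by (\ref{energy}) applied to $Y^n-\hat Y$. Thus $(Y,Z)$ is a $\lambda$-solution of $(\cS)$. \qed

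\subsection{On the set of solutions of the system $(\cS)$}

We prove Theorem \ref{all}. The first lemma extends the argument of \cite[Proposition 4.2]{EK} to interconnected obstacles. It does not use (B4)(ii).

\begin{lemma}\label{ac}
Assume (B1)--(B3) and (B5). For any solution, $\sum_er_e\,dK^e=k\,dt$ with
\[|k|\le m\big(2|\psi(\cdot,Y,Z)|+|U|\big).\]
The $K^e$ can be chosen so that $dK^e=k^e\,dt$ with $0\le k^e\le|k|$.
\end{lemma}

\begin{proof}
Put $F_t=F(t,Y_t)$ and $d\mu=dt+\sum_edK^e$. Let $\nu$ and $\beta$ be the densities of $\sum_er_e\,dK^e$ and $(2|\psi|+|U|)\,dt$ with respect to $\mu$. Apply the first assertion of Lemma \ref{max} to $N=-v_e(\cdot,Y)$, and take the finite variation part. This gives, $\mu$-a.e.,
\[
\nu^{p(e)}\le\nu^{q(e)}+\beta\qquad\text{for all }e\in F_t.
\]
Moreover, $\mu$-a.e., a mode with $\nu^i>0$ is the tail of an arc of $F_t\cap E^+$. By (B5), $F_t$ contains no cycle. Following such arcs from $i$, we thus reach a mode $j$ with $\nu^j\le0$ in fewer than $m$ steps. Hence $\nu^i\le m\beta$.

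Similarly, a mode with $\nu^i<0$ is the head of an arc of $F_t\cap E^-$, and following these arcs backwards gives $\nu^i\ge-m\beta$. For the last assertion, assign $|k^i|$ to the first saturated arc which pushes the $i$th component in the direction of $k^i$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{all}]
By Lemma \ref{ac}, the drift of every solution is bounded by $C(|\psi(\cdot,0,0)|+|U|+|Y|+|Z|)$. It\^o's formula and Gronwall's lemma then bound $Y$, $Z$ and the $k^e$ in $\M^2$, uniformly over all solutions. By (\ref{energy}), a sequence of solutions converges in $\cS^2\times\M^2$ as soon as its components $Y$ converge in $\M^2$. Its limit is again a solution. Indeed, we may take weak limits of the $k^e$, and the identity $\E\int_0^Tv_e(t,Y_t)k^e_t\,dt=0$ passes to the limit.

\smallskip(i) Let $(Y,Z)$ be a solution, with $F_t$, $k$ and $k^e$ as in Lemma \ref{ac}. Let $w^i_t$ be the greatest length of a path in $F_t$ ending at $i$. As $F_t$ contains no cycle, $1\le\nabla_ew_t\le m$ for $e\in F_t$. Define speeds $\lambda^j$ by
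\[
\lambda^j_e(t)=\min\Big(j,\ \max\Big(\frac1j,\frac{k^e_t}{\nabla_ew_t}\Big)\Big)\quad\text{if }e\in F_t,\qquad\lambda^j_e(t)=1\quad\text{otherwise}.
\]
By dominated convergence, $G^{\lambda^j(t)}_{F_t}(w_t)\to k_t$ in $\M^2$. The constant in Lemma \ref{test}(a) does not depend on the speed, so $Y^{\lambda^j}\to Y$. This proves the first assertion.

Lemma \ref{test}(a), applied with $X=Y^\lambda$ and another speed $\lambda'$, also gives
\[\|Y^{\lambda'}-Y^\lambda\|_{\cS^2}\le C(\lambda)\,\|\lambda'-\lambda\|_\infty .\]
The speeds form a convex set. Its image is therefore connected, and so is the closure of that image.

\smallskip(ii) Increasing $\lambda$ on $E^+$ and decreasing it on $E^-$ increases $A$. By Lemma \ref{comp}(b) it increases $Y^n$, and hence $Y^\lambda$. Thus $Y^{[\theta]}$ is monotone in $\theta$. Being bounded in $\M^2$, it converges to solutions as $\theta\to0$ and as $\theta\to\infty$. By scale invariance, a speed with bound $\Lambda$ satisfies
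\[Y^{[\Lambda^{-2}]}\le Y^\lambda\le Y^{[\Lambda^2]}.\]
By (i), the two limits enclose all solutions.

\smallskip(iii) Let $(Y,Z)$ be a solution and take $\lambda\equiv1$. A loop whose arcs all lie in $F_t$ is free, as one sees by summing the equalities $v_e=0$ along it. So, a.e., the moves associated with $F_t$ form an acyclic graph.

The $i$th component of $G^\lambda_{F_t}(w)$ depends only on $w^i$ and on the values of $w$ at the modes reached from $i$ by one such move. It is continuous in $w^i$ and takes the value $0$. It takes every positive value if the maximizer has such a move at $i$, and every negative value if the minimizer has one. We can therefore solve $G^\lambda_{F_t}(w_t)=k_t$ measurably, one mode at a time, starting from the modes without such moves. By (\ref{errb}), $(Y,Z)$ is a $\lambda$-solution. Theorem \ref{main} concludes the proof.
\end{proof}

\subsection{Sharpness: two counter-examples}

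We prove Theorem \ref{sharp}.

\paragraph{First example: no solution without ordered paths.}
Let the costs be constant and satisfy (B5) but not (B4)(ii). Cheapest paths visit no mode twice. Consider the pairs $(i,j)$ which are joined by a path, but by no ordered cheapest path. Among them, choose one for which the greatest length of a cheapest path is as small as possible. Let $c^*$ be the least cost from $i$ to $j$.

No cheapest path from $i$ to $j$ begins with an arc $e\in E^+$. Otherwise, by minimality, $(q(e),j)$ would be joined by an ordered cheapest path, and putting $e$ in front would give one for $(i,j)$. Likewise, none ends with an arc of $E^-$. Let $E_0$ consist of the arcs of $E^+$ with tail $i$ and the arcs of $E^-$ with head $j$. We have shown that no arc of $E_0$ lies on a cheapest path from $i$ to $j$.

Lower the costs on $E_0$ slightly, keeping all cycles positive and $c^*$ unchanged. By duality for the shortest path problem, there is $\xi$ which satisfies the lowered constraints and has $\xi^j-\xi^i=c^*$. For the original costs, $\xi\in D_T$ and $F(T,\xi)\cap E_0=\emptyset$.

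Take $\psi=\one_j$, and suppose that $(\cS)$ has a solution. By Lemma \ref{ac}, $k$ is bounded, so $|Y_t-\xi|\le C(T-t)$. For $t$ near $T$ no arc of $E_0$ is saturated, whence $k^i\le0\le k^j$. It follows that $Y^j_t-Y^i_t\ge c^*+(T-t)$, which contradicts $Y_t\in D_t$. \qed

\paragraph{Second example: no limit for H\"older costs.}
We work in reversed time $s=1-t$. The interval $[0,1]$ is the block of generation $0$, and $\ell_0=\mu_0=1$. For $j\ge1$ put
\[
N_j=2^{2^j},\qquad g_j=\frac{\ell_{j-1}}{N_j},\qquad\ell_j=\frac{g_j}{(j+1)^2},\qquad\mu_j=\frac{\mu_{j-1}}{N_j}.
\]
Cut each block of generation $j-1$ into $N_j$ cells of length $g_j$. The initial segment of length $\ell_j$ of a cell is a block of generation $j$. The rest of the cell is a gap of generation $j$. Let $J$ be the distribution function of the probability measure giving mass $\mu_j$ to each block of generation $j$.

On each gap of generation $j$, consider the function
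\[
2\mu_j\min\big(1,\ \mathrm{dist}(s,\text{endpoints of the gap})/\ell_j\big).
\]
Call the set where it equals $2\mu_j$ a plateau. Let $\beta_1$ be the sum of these functions over odd generations and $\beta_2$ the sum over even generations, so that $\beta_1\beta_2=0$. Define
\[
a(1-s)=\beta_1(s)-J(s),\qquad b(1-s)=\beta_2(s)-J(s).
\]

We first check the regularity. Put $P_j=\mu_j/\ell_j=((j+1)!)^2$, and let $\ell_j\le h\le\ell_{j-1}$. An interval of length $h$ meets at most $3h/\ell_j$ blocks of generation $j$, so the increment of $J$ over it is at most $3P_jh$. In $\beta_i$, the generations up to $j$ form a $2P_j$-Lipschitz function, and the remainder takes values in $[0,2P_jh]$. The increments of $a$ and $b$ are thus at most $7P_jh$. Since $h\le2^{-2^{j-1}}$ for $j\ge2$, both functions are H\"older continuous of every order less than one.

Now put $y(s)=Y^n_{1-s}$ and $x=J-y^1+y^2$. Equation $(\cS_n)$ becomes
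\[
\dot y^1=n(x-\beta_1)^+,\qquad\dot y^2=-n(x-\beta_2)^+,\qquad y(0)=0.
\]
Hence $x\ge0$ and $dx\le dJ-nx\,ds$, so that
\begin{equation}\label{conv}
0\le x(s)\le\int_0^se^{-n(s-u)}\,dJ(u).
\end{equation}
Let $j$ be even, and take the integer $n=(j+1)/g_j$. On a gap of generation $j$, (\ref{conv}) gives $x\le\mu_j\sum_{r\ge0}e^{-r(j+1)}\le2\mu_j$. So $\dot y^2=0$ on the plateaus of generation $j$. Elsewhere $|\dot y^2|\le nx$.

For every $u$ in a block of generation $j$, the interval $[u+2\ell_j,\,u+g_j-2\ell_j]$ lies in such a plateau. By (\ref{conv}) and Fubini's theorem,
\[
|y^2(1)|\le2n\ell_j+e^{-n(g_j-2\ell_j)},\qquad x(1)\le e^{-n(g_j-\ell_j)}.
\]
Both bounds tend to $0$, since $n\ell_j=1/(j+1)$ and $ng_j=j+1$. As $J(1)=1$, we get $Y^n_0\to(1,0)$ along even $j$. Along odd $j$ the two components exchange roles, and $Y^n_0\to(0,-1)$. \qed

\section{The associated variational inequalities}

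Theorem \ref{main} also supplies the condition which makes the variational inequalities well posed. For $(t,x)\in[0,T]\times\R^N$, let
\[
dX^{t,x}_s=\mu(s,X^{t,x}_s)\,ds+\sigma(s,X^{t,x}_s)\,dB_s,\qquad X^{t,x}_t=x,
\]
and let $\mathcal L$ be the generator of this diffusion. We assume the following.
\begin{itemize}
\item[\textbf{(C1)}] $\mu$ and $\sigma$ are bounded and Lipschitz, and $\sigma\sigma^\top$ is uniformly positive definite.
\item[\textbf{(C2)}] $\psi=\psi(t,x)$ is bounded and continuous, and the speed $\lambda$ is constant.
\item[\textbf{(C3)}] The costs $c_e(t,x)$ belong to $C^{1,2}_b$ and satisfy (B4) at every point. The terminal value $\varphi$ belongs to $C^2_b$, and $\nabla_e\varphi\le c_e(T,\cdot)$ for all $e$.
\end{itemize}
Let $\mathcal W$ be the space of bounded continuous functions $u:[0,T]\times\R^N\to\R^m$ such that, for every $r<\infty$, the $W^{1,2}_r$ norm of $u$ on $(0,T)\times B(x,1)$ is bounded in $x$. Put $k[u]=-\partial_tu-\mathcal Lu-\psi$, and consider
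\[
(VI_\lambda)\quad\left\{\begin{array}{l}
\nabla_eu\le c_e\quad(e\in E),\qquad u(T,\cdot)=\varphi,\\[2pt]
k[u](t,x)\in G^\lambda_F(\R^m)\ \text{ a.e.,\quad where }F=\{e:\nabla_eu(t,x)=c_e(t,x)\}.
\end{array}\right.
\]
The inclusion implies that $k^i[u]$ is positive only where $u^i$ touches a lower obstacle, and negative only where it touches an upper one. A solution of $(VI_\lambda)$ therefore solves the usual system with interconnected obstacles almost everywhere.

\begin{thm}
Under (C1)--(C3), $(VI_\lambda)$ has exactly one solution $u\in\mathcal W$. It is the locally uniform limit of the solutions $u^n\in\mathcal W$ of
\[
k[u^n]=n\sum_e\lambda_e(\nabla_eu^n-c_e)^+r_e,\qquad u^n(T,\cdot)=\varphi.
\]
Moreover, $u(s,X^{t,x}_s)$, $s\in[t,T]$, is the component $Y$ of the corresponding $\lambda$-solution.
\end{thm}

\begin{proof}
We use three classical consequences of (C1).
\begin{itemize}
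\item The linear problem $-\partial_tu-\mathcal Lu=f$, $u(T,\cdot)=\varphi$, with $f$ bounded, has a unique solution in $\mathcal W$. Its norms are controlled by $\|f\|_\infty+\|\varphi\|_{C^2_b}$ \cite{LSU}.
\item It\^o's formula holds along $X^{t,x}$ for functions in $\mathcal W$ \cite{Kr}.
\item For $s>t$, $X^{t,x}_s$ has a density with Gaussian upper and lower bounds \cite{Ar}.
\end{itemize}
Picard iteration gives $u^n$, and It\^o's formula gives $Y^n_s=u^n(s,X^{t,x}_s)$. The processes $H^n$ are bounded uniformly in $(n,t,x)$, so by (\ref{kbound}) the same holds for $k[u^n]$. The sequence $u^n$ is therefore bounded in the norms defining $\mathcal W$, and hence equicontinuous. It converges pointwise by Theorem \ref{main}. Thus it converges locally uniformly to some $u\in\mathcal W$, and $Y^\lambda_s=u(s,X^{t,x}_s)$.

By It\^o's formula, the reflection density of $Y^\lambda$ is $k[u](s,X^{t,x}_s)$. The rule (\ref{rule}) and the positivity of the transition density give $(VI_\lambda)$.

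Conversely, let $u\in\mathcal W$ solve $(VI_\lambda)$. Choose a Borel function $w(t,x)$ with $k[u]=G^\lambda_F(w)$ a.e. The Gaussian upper bound gives $k[u](\cdot,X^{t,x})\in\M^2$. By It\^o's formula and (\ref{errb}), $u(\cdot,X^{t,x})$ defines a $\lambda$-solution. The uniqueness in Theorem \ref{main} then determines $u(t,x)$.
\end{proof}

\end{document}
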